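# Fit-ordered weights cannot make iterative averaging of univariate regressions minimax optimal

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterative model averaging repeatedly regresses the current residual on each covariate and adds a weighted average of these univariate fits. We ask whether some choice of weights gives it the optimal rate for sparse linear regression. We allow all nonnegative weights that sum to at most one and never rank a worse-fitting candidate above a better-fitting one. The weights, the stopping time and a final convex combination of iterates may all be chosen by an oracle that knows the true coefficients. For Gaussian errors and $\log n\ll\log p\ll n$, we construct two fixed designs on which all these estimators fail simultaneously. The first is well conditioned, and for $s$ nonzero coefficients, $10\le s\le(n/\log p)^{7/8}$, the prediction loss is at least of order $s(\log p/n)^{7/8}$. The second satisfies the restricted eigenvalue condition and has four nonzero coefficients. There the loss is at least of order $(\log p/n)^{12/25}$, which is worse than the Lasso's guarantee for arbitrary designs. On both designs the Lasso attains $s\log p/n$. A polynomial gap in estimation error also holds for a sub-Gaussian random design with bounded covariance spectrum, when $p\ge n^{1/4}$ and $\log p$ is at most a small power of $n$.

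**Keywords:** Bayesian information criterion; boosting; iterative model averaging; minimax rate; ultrahigh-dimensional regression

**Mathematics Subject Classification:** 62J05, 62C20

## 1. Introduction

Model averaging replaces the choice of one regression model by a weighted combination of several, and its central question is how to choose the weights. Established answers include smoothed information criteria [1], the Mallows criterion [2] and the jackknife [3], the last of which Ando and Li [4] adapted to high dimensions. Rigollet and Tsybakov [5] showed that exponential weights over all subsets of covariates attain the optimal rates for sparse regression. That average has exponentially many terms.

Lan et al. [6] proposed a much cheaper procedure. It averages only the univariate regressions, with weights given by the Bayesian information criterion (BIC), and repeats the operation on the residuals. Ding, Su and Zhang [7] developed this into an iterative model averaging (IMA) method for missing responses. Both papers study consistency, which leaves open whether the method can be rate optimal. There are two standard benchmarks. With $s$ nonzero coefficients and a restricted eigenvalue condition, the Lasso has prediction loss of order $s\log p/n$ [8], which is the minimax order [9]. With coefficients of bounded $\ell_1$ norm, it has loss of order $(\log p/n)^{1/2}$ on every standardized design [10].

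Much is known about the special case that puts all the weight on the best candidate, called $L_2$-boosting or matching pursuit. Bühlmann [11] proved its consistency. Luo, Spindler and Kueck [12] obtained upper bounds that are in general slower than the Lasso rate. Su, Li and Liu [13] reached the second benchmark for the boosting flow, assuming that its path stays bounded in $\ell_1$. In the other direction, DeVore and Temlyakov [14], Livshitz and Temlyakov [15], and Klusowski and Siegel [16] constructed dictionaries on which matching pursuit converges slowly. Vogt [17] showed that it can fail to recover a sparse vector under a restricted nullspace property. These lower bounds are noiseless, and each follows the trajectory of one specified algorithm. They leave open the possibility that motivates model averaging, namely that softer weights avoid the mistakes of selection. Zhang, Wainwright and Jordan [18] did prove lower bounds for a whole class of penalized estimators, but on designs where the Lasso fails as well.

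This paper shows that no weighting that respects goodness of fit reaches either benchmark in the worst case. The class consists of nonnegative weights with sum at most one. It contains AIC and BIC weights at every temperature, boosting with any step lengths in $(0,1]$, and arbitrary switching among such rules. For Gaussian errors and $\log n\ll\log p\ll n$, we prove two fixed-design lower bounds: $s(\log p/n)^{7/8}$ on a well-conditioned design, for $10\le s\le(n/\log p)^{7/8}$, and $(\log p/n)^{12/25}$ on a restricted eigenvalue design with $s=4$. We also obtain a polynomial gap for a random design satisfying the eigenvalue condition of [7]. Each design is fixed before the weights are chosen. Each bound holds on a single event for the entire convex hull of all iterates of all these rules.

Since no trajectory can be computed for an unspecified rule, the proof uses a moving lower barrier for the error vector. The ingredients have several precedents. Diverting a greedy method with a decoy covariate goes back to [14], and a null vector of large $\ell_1$ norm is used in [17]. The comparison argument for matrices with nonpositive off-diagonal entries is classical [19]. Our treatment of weights close to one resembles the forbidden configurations of sandpile models [20].

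Section 2 defines the class of estimators and the correlation structures. Section 3 states the results. Section 4 concludes, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Methodologies

### 2.1. Iterative model averaging

Consider the model $\boldsymbol Y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon$, where the $n\times p$ matrix $\mathbf X$ has columns standardized to $\|\boldsymbol x_j\|^2=n$. Starting from $\boldsymbol b^0=\boldsymbol 0$, the IMA procedure computes

$$
g_j^m=n^{-1}\boldsymbol x_j^\top(\boldsymbol Y-\mathbf X\boldsymbol b^m),\qquad b_j^{m+1}=b_j^m+\omega_j^m g_j^m,\qquad j=1,\ldots,p. \tag{2.1}
$$

Here $g_j^m$ is the slope of the $j$-th univariate regression. The weights satisfy

$$
\omega_j^m\ge0,\qquad \sum_{j=1}^p\omega_j^m\le1, \tag{2.2}
$$

and the remaining weight belongs to the null model. The prediction loss is $L(\boldsymbol b)=n^{-1}\|\mathbf X(\boldsymbol b-\boldsymbol\beta_0)\|^2$.

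### 2.2. Fit-ordered weights

The $j$-th candidate lowers the residual sum of squares by $n(g_j^m)^2$. We call the weights *fit-ordered* if, at every iteration,

$$
|g_j^m|>|g_k^m|\quad\Longrightarrow\quad \omega_j^m|g_j^m|\ge\omega_k^m|g_k^m|. \tag{2.3}
$$

This holds whenever a better-fitting candidate receives at least as much weight as a worse-fitting one. Examples are:

- the BIC weights of [6, 7], and their variants with any temperature and any common penalty;
- $L_2$-boosting with any sequence of step lengths in $(0,1]$;
- equal weights on the candidates that survive marginal screening;
- gradient descent and threshold gradient descent [21], with steps small enough for (2.2).

Let $\mathcal C=\mathcal C(\mathbf X,\boldsymbol Y)$ be the closed convex hull of all iterates $\boldsymbol b^m$, over all $m\ge0$ and all weight sequences satisfying (2.2) and (2.3). Nothing is assumed about how the weights are computed, so they may depend on $\boldsymbol\beta_0$. The set $\mathcal C$ contains the output of every stopping rule. It also contains every second-stage average over iterations or over different rules.

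### 2.3. Two layered correlation structures

Arrange *units* in layers $G_0,\ldots,G_D$ of sizes $k_0,\ldots,k_D$, where $k_i=k_1K^{i-1}$ for $i\ge1$. The parameters are given in Table 1, in which $q$ is a positive integer.

**Table 1.** Parameters of the two structures.

| Structure | $K$ | $\lambda$ | $\vartheta$ | $a$ | $a_0$ | $a_1$ | $\chi$ | $k_0$ | $k_1$ |
|---|---|---|---|---|---|---|---|---|---|
| I | 2 | 5/7 | 1/16 | 35/99 | 84/99 | 21/99 | 6/99 | $5q$ | $3q$ |
| II | 100 | 1/75 | 1/83 | 3/229 | 228/229 | 75/229 | 74/229 | 2 | 50 |

Define a symmetric matrix $\mathbf N$ indexed by the units. Its entry is $a_0/(k_0-1)$ between distinct units of $G_0$, is $a/k_i$ between a unit of $G_i$ and a unit of $G_{i+1}$, and is zero otherwise. Each unit carries two covariates, a *hub* and a *leaf*. With the hubs listed first, their correlation matrix is

$$
\boldsymbol\Sigma=\begin{pmatrix}\mathbf I-\alpha\mathbf N&-\varrho\mathbf I\\-\varrho\mathbf I&\mathbf I\end{pmatrix},\qquad \varrho=\sqrt{1-\alpha},
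$$

where $\alpha$ is a small absolute constant fixed in the Appendix. There are $p_0=2\sum_{i\le D}k_i$ such covariates. Only those in $G_0$ have nonzero coefficients.

The structure creates a cascade. Before the errors in the first layers can be removed, the next layer offers a better marginal fit, so (2.3) forces the procedure to put coefficients there. The errors become individually smaller, but they spread over geometrically more covariates. The leaves prevent an escape through weights close to one.

## 3. Theoretical properties

All limits are taken as $n\to\infty$, and $c,C$ denote positive absolute constants that may change between occurrences. Conditions 1 and 2 are assumptions. Conditions 3 and 4 are favorable properties that our designs are shown to have.

**Condition 1:** The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the covariates.

**Condition 2:** $\log p/\log n\to\infty$ and $\log p/n\to0$.

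**Condition 3:** For all $\boldsymbol v\in\mathbb R^p$,

$$
c\|\boldsymbol v\|^2-C\frac{\log p}{n}\|\boldsymbol v\|_1^2\le\frac{\|\mathbf X\boldsymbol v\|^2}{n}\le C\|\boldsymbol v\|^2+C\frac{\log p}{n}\|\boldsymbol v\|_1^2 .
$$

**Condition 4:** The upper bound in Condition 3 holds. Moreover, for every fixed $R$ there is $\kappa(R)>0$ such that, for all large $n$, we have $n^{-1}\|\mathbf X\boldsymbol v\|^2\ge\kappa(R)\|\boldsymbol v\|^2$ whenever $\|\boldsymbol v\|_1\le R\|\boldsymbol v\|$.

Condition 3 is the sample counterpart of a bounded covariance spectrum. It bounds the sparse eigenvalues above and below up to order $cn/\log p$. Condition 4 implies the restricted eigenvalue condition of [8] for every fixed sparsity and cone constant.

**Theorem 3.1.** *Assume Conditions 1 and 2, and let $10\le s\le(n/\log p)^{7/8}$. There are a fixed design satisfying Condition 3 and a vector $\boldsymbol\beta_0$ with at most $s$ nonzero entries, each equal to $\sigma$, such that with probability tending to one,*

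$$
\inf_{\boldsymbol b\in\mathcal C}L(\boldsymbol b)\ge c\,\sigma^2 s\left(\frac{\log p}{n}\right)^{7/8}.
$$

On this design the Lasso has loss $O_p(\sigma^2s\log p/n)$. Every fit-ordered rule therefore loses a factor of at least order $(n/\log p)^{1/8}$, even with ten relevant covariates. At the upper end of the range of $s$, every such rule is inconsistent while the Lasso is consistent.

**Theorem 3.2.** *Assume Conditions 1 and 2. There are a fixed design satisfying Condition 4 and a vector $\boldsymbol\beta_0$ with four nonzero entries, each equal to $\sigma$, such that with probability tending to one,*

$$
\inf_{\boldsymbol b\in\mathcal C}L(\boldsymbol b)\ge c\,\sigma^2\left(\frac{\log p}{n}\right)^{12/25}.
$$

*On the same event, every $\boldsymbol b\in\mathcal C$ with $L(\boldsymbol b)<\sigma^2/36$ satisfies $\|\boldsymbol b-\boldsymbol\beta_0\|^2\ge c\,\sigma^2(\log p/n)^{1/40}$.*

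Since $12/25<1/2$, no fit-ordered rule attains the minimax rate over $\ell_1$ balls. The failure occurs on a design where the Lasso has both prediction loss and squared estimation error $O_p(\sigma^2\log p/n)$.

For random designs, the procedure is run on standardized columns, and its coefficients are returned to the original scale.

**Theorem 3.3.** *There is an absolute constant $\gamma>0$ with the following property. Assume Condition 1, and let $p\ge n^{1/4}$. There are a centered distribution on $\mathbb R^p$, with unit variances, sub-Gaussian norm at most $C$ and covariance eigenvalues in $[c,2]$, and a vector $\boldsymbol\beta_0$ with ten nonzero entries, both depending on $n$, such that the following holds. If the rows of $\mathbf X$ are drawn independently from this distribution, then with probability tending to one,*

$$
\inf_{\boldsymbol b\in\mathcal C}\|\boldsymbol b-\boldsymbol\beta_0\|^2\ge\sigma^2n^{-1+\gamma}.
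$$

*When $p=\lceil n^{1/4}\rceil$, the distribution can be taken to be Gaussian.*

The eigenvalue bounds are Condition 7 of [7], and they make the displayed error equivalent to the out-of-sample excess prediction error. The gap from the minimax rate is polynomial whenever $\log p\le n^{\gamma/2}$.

**Remark 3.1.** The ordering causes the failure. Equal weights on a fixed set of candidates make (2.1) converge to least squares on that set. If the set is the one selected by the Lasso, the limit retains the Lasso rate under the conditions of [22]. Such weights satisfy (2.2) but in general violate (2.3).

**Remark 3.2.** The theorems concern fully observed responses, so the loss is present before any imputation is attempted. They apply to complete-case analysis when responses are missing completely at random, with $n$ read as the number of complete cases. We make no claim about the imputation step of [7].

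## 4. Conclusions

Iterative averaging of univariate regressions is polynomially suboptimal in the worst case for every fit-ordered choice of nonnegative weights with sum at most one. Under Conditions 1 and 2, it misses the sparse minimax rate on a well-conditioned design, and it misses the $\ell_1$ rate on a restricted eigenvalue design. Changing the information criterion, the temperature, the step length or the stopping rule does not remove these gaps. Neither does averaging the resulting estimators. A rate-optimal version of (2.1)–(2.2) must sometimes prefer a candidate that fits the current residual less well.

## 5. Discussion and future work

The results concern rates on specially constructed designs. The eigenvalue lower bounds are absolute constants but are very small, so the theorems do not predict poor performance at moderate sample sizes or on nearly orthogonal designs. We do not claim that the exponents $7/8$ and $12/25$ are sharp, and the exponent $\gamma$ in Theorem 3.3 is small.

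Three extensions remain open. Mallows or jackknife weights used within each iteration depend on the correlations between candidates and need not satisfy (2.3). Weights whose sum exceeds one, as in [4], fall outside (2.2). Finally, our proof does not cover candidate models with two or more covariates.

## Appendix

Vector inequalities are entrywise. For a vector equal to $\psi_i$ on $G_i$, with $\psi_{D+1}=0$, the definition of $\mathbf N$ gives

$$
(\mathbf N\psi)_0=a_0\psi_0+a_1\psi_1,\qquad(\mathbf N\psi)_i=a\psi_{i-1}+aK\psi_{i+1}\quad(i\ge1).
$$

Both rows of Table 1 satisfy $a_0+a_1\lambda=a/\lambda+aK\lambda=1$ and $a_0+a_1=a+aK=1+\chi$. Consequently, if $\psi_{i'}=A\lambda^{i'}-B$ for all $i'\ge0$ with $|i'-i|\le1$, then

$$
\psi_i-(\mathbf N\psi)_i=\chi B. \tag{A.1}
$$

**Lemma A.1.** *The following hold uniformly in $D$ and $q$.*

*(i) The matrix $\boldsymbol\Sigma$ has unit diagonal and eigenvalues in $[0,2]$.*

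*(ii) For Structure I, its smallest eigenvalue is at least $c$.*

*(iii) For Structure II and every $R$, there is $\kappa(R)>0$ such that $\boldsymbol e^\top\boldsymbol\Sigma\boldsymbol e\ge\kappa(R)\|\boldsymbol e\|^2$ whenever $\|\boldsymbol e\|_1\le R\|\boldsymbol e\|$.*

*(iv) For Structure II, $\boldsymbol e^\top\boldsymbol\Sigma\boldsymbol e\ge c\,k_D\lambda^{2D}\bar h_0^2$, where $\bar h_i$ is the mean of $\boldsymbol e$ over the hubs of $G_i$.*

*Proof of Lemma A.1.* We use the Schur test: a symmetric nonnegative matrix $\mathbf M$ with $\mathbf M\boldsymbol v\le\rho\boldsymbol v$ for some positive $\boldsymbol v$ has norm at most $\rho$. Apply it to $\mathbf I-\boldsymbol\Sigma$, with $\boldsymbol v$ equal to $\lambda^i$ on the hubs and $\varrho\lambda^i$ on the leaves of $G_i$. This gives (i).

If $\boldsymbol e$ has hub part $\boldsymbol h$ and leaf part $\boldsymbol y$, then

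$$
\boldsymbol e^\top\boldsymbol\Sigma\boldsymbol e=\|\boldsymbol y-\varrho\boldsymbol h\|^2+\alpha\,\boldsymbol h^\top(\mathbf I-\mathbf N)\boldsymbol h. \tag{A.2}
$$

For Structure I, the test vector $K^{-i/2}$ gives $\|\mathbf N\|\le\max\{70\sqrt2,\ 84+21/\sqrt2\}/99<1$. Together with (A.2), this proves (ii).

For (iii), regard $\boldsymbol\Sigma$ as a principal submatrix of the operator $\boldsymbol\Sigma_\infty$ on $\ell_2$ obtained with $D=\infty$. After $G_0$ is deleted, the test vector $K^{-i/2}$ bounds the norm of $\mathbf N$ by $60/229$. By (A.2), $\boldsymbol\Sigma_\infty$ is therefore bounded below by a positive constant on a subspace of finite codimension. Hence its kernel is finite dimensional, and its nonzero spectrum is bounded away from zero.

A kernel vector satisfies $\boldsymbol y=\varrho\boldsymbol h$ and $\boldsymbol h=\mathbf N\boldsymbol h$. This forces $\boldsymbol h$ to be constant on layers and proportional to $\lambda^i$. Since $K\lambda>1$, a nonzero kernel vector has infinite $\ell_1$ norm. If (iii) failed, there would be unit vectors of $\ell_1$ norm at most $R$ whose quadratic forms tend to zero. A subsequence would converge to a unit kernel vector, contradicting Fatou's lemma.

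For (iv), the matrix $\mathbf N$ preserves the vectors that are constant on layers, and it is negative semidefinite on their orthogonal complement. Put $v_i=\bar h_i/\lambda^i$ and $v_{D+1}=0$. Expanding the square gives

$$
\boldsymbol h^\top(\mathbf I-\mathbf N)\boldsymbol h\ge\sum_{i=0}^D a\,k_{i+1}\lambda^{2i+1}(v_i-v_{i+1})^2 .
$$

Since $K\lambda^2<1$, the reciprocals of these coefficients sum to at most $C/(k_D\lambda^{2D})$. Apply the Cauchy–Schwarz inequality to $v_0=\sum_i(v_i-v_{i+1})$ and use (A.2). □

The next lemma is deterministic and contains the main argument. Put $\Lambda=1/\lambda-1$, fix $H_1>0$, and let $H_f=\vartheta^{f-1}H_1$. A *run* is a sequence $(\boldsymbol e^m,\boldsymbol g^m,\boldsymbol\omega^m)_{m\ge0}$ of triples of vectors in $\mathbb R^{p_0}$ such that:

- $e_j^{m+1}=e_j^m-\omega_j^mg_j^m$, and (2.2) and (2.3) hold;
- $\|\boldsymbol g^m-\boldsymbol\Sigma\boldsymbol e^m\|_\infty\le\eta$ for all $m$;
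- $\boldsymbol e^0\ge\boldsymbol 0$, and $e_j^0\ge\Lambda H_1$ for all covariates in $G_0$.

Write $u_m^*=\max\{\omega_j^m|g_j^m|:|g_j^m|<H_D\}$, where an empty maximum is zero.

**Lemma A.2.** *For either structure, there are absolute constants $\alpha,c_1,c_2>0$ such that, if $\eta\le c_1H_D$, each run can be assigned a time $T\le\infty$ with the following properties.*

*(i) If $T<\infty$, then $\sum_{m<T}u_m^*\ge c_2H_D$.*

*(ii) Call an iterate early if $m<T$. Let $\bar{\boldsymbol e}$ be a convex combination of iterates from any runs, with total weight at least $1/2$ on early iterates. Then*

$$
\bar{\boldsymbol e}^\top\boldsymbol\Sigma\bar{\boldsymbol e}\ge c_2k_DH_D^2,\qquad\|\bar{\boldsymbol e}\|\ge c_2H_D\lambda^{-D}.
$$

*Proof of Lemma A.2.*

**Step 1: positivity.** Define $\boldsymbol w\ge\boldsymbol 0$ on a hub of $G_i$ by

$$
w_j=\frac{1+\varrho}{\alpha\chi}\,(\lambda^{i-D-1}-1),
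$$

and on its leaf by $1+\varrho w_j$. By (A.1), $\boldsymbol\Sigma\boldsymbol w=\boldsymbol 1$. Thus $\boldsymbol z^m=\boldsymbol e^m+\eta\boldsymbol w$ satisfies

$$
\boldsymbol\Sigma\boldsymbol z^m-2\eta\boldsymbol 1\le\boldsymbol g^m\le\boldsymbol\Sigma\boldsymbol z^m .
$$

An iteration moves $z_j$ a fraction $\omega_j$ of the way to its *target* $z_j-g_j$. This target is at least $((\mathbf I-\boldsymbol\Sigma)\boldsymbol z)_j$. Since $\mathbf I-\boldsymbol\Sigma$ has nonnegative entries, $\boldsymbol z^m\ge\boldsymbol 0$ for all $m$.

For a given unit, let $h$ be its hub entry of $\boldsymbol z$, and let $l$ be its leaf entry divided by $\varrho$. Let $\zeta$ be its entry in the product of $\mathbf N$ with the hub part of $\boldsymbol z$. The targets $h^*$ and $l^*$ of $h$ and $l$ satisfy

$$
h^*\ge(1-\alpha)l+\alpha\zeta,\qquad h\le l^*\le h+2\eta/\varrho. \tag{A.3}
$$

The corresponding entries of $\boldsymbol g$ are $h-h^*$ and $\varrho(l-l^*)$.

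We divide the run into stages $f=1,\ldots,D$. Stage $f$ starts at a time when

$$
\min(h,l)\ge H_f(\lambda^{i-f}-1)\quad\text{for every unit of }G_i,\ i<f. \tag{A.4}
$$

This holds for $f=1$ at time zero. In Steps 2–5 we fix $f$ and rescale so that $H_f=1$. Taking $c_1\le\alpha^2$ ensures that $\eta\le\alpha^2$ on this scale.

**Step 2: the barrier.** For $i\le f$ and $r\ge0$, set

$$
\Psi_i(r)=(1-4r)\lambda^{i-f}-\{1-(3+1/\lambda)r\}.
$$

Then $\Psi_f=\Lambda r$, $\Psi_{f-1}=\Lambda(1-3r)$, and $\Psi_i'\le-3\Lambda$ for $i<f$. By (A.1), for $i<f$,

$$
\Psi_i-(\mathbf N\Psi)_i=d(r):=\chi\{1-(3+1/\lambda)r\}.
$$

Also put $F(r)=a\Psi_{f-1}-\Psi_f$. From Table 1,

$$
\begin{aligned}
&\text{Structure I:}&&F=(14-81.6r)/99,&&2d=(12-52.8r)/99,\\
&\text{Structure II:}&&F=\chi(3-238r),&&2d=\chi(2-156r).
\end{aligned}
$$

In both cases $F>2d>0$ on $[0,\vartheta]$. We can therefore fix $\vartheta<\vartheta_1<\vartheta_2$ and $\Delta\in(0,1]$ such that, on $[0,\vartheta_2]$,

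$$
F-2d\ge\Delta,\qquad d>0,\qquad(4+1/\lambda)r\le1,\qquad\Psi_{f-1}\ge0.3 .
$$

Now fix $\alpha=\min\{\Delta/24,\ \vartheta_2-\vartheta_1,\ \Lambda(\vartheta_1-\vartheta)\}$, and define

$$
t(r)=\alpha(F+2d)/4,\qquad\tilde t=t/\varrho,\qquad Z_i=\Psi_i-d-\Delta/8\quad(i<f).
$$

The functions $t$ and $\tilde t$ decrease in $r$. So does $Z_i$, because $\chi(3+1/\lambda)<3\Lambda$. Using $1/\varrho\le1+\alpha$ and $(F+2d)/4\le1/2$, we obtain

$$
\alpha(d+\Delta/8)/\varrho<t,\qquad2\tilde t\le\alpha(F-\alpha),\qquad\tilde t\le\alpha,\qquad2\eta/\varrho\le\alpha\Delta/8. \tag{A.5}
$$

Start the stage with $r=0$. At each iteration, put

$$
u=\max\{\omega_j|g_j|:|g_j|<t(r)\}\in[0,t(r)],
$$

and then increase $r$ by $u/(2\Lambda)$. By (2.3), a coordinate with $|g_j|\ge t$ moves by at least $u$. Every other coordinate moves by at most $u$. The update of $r$ raises $\Psi_f$ by $u/2$ and lowers each $\Psi_i$, $i<f$, by at least $3u/2$. The stage ends when $r$ first reaches $\vartheta_1$, if it ever does. Each increment of $r$ is less than $\alpha$, so $r\le\vartheta_2$ throughout.

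We claim that, up to and including the end of the stage,

$$
l\ge\Psi_i,\qquad h\ge\min\{\Psi_i,\ (1-\alpha)l+\alpha Z_i\}\qquad\text{on }G_i,\ i<f, \tag{A.6}
$$

$$
V:=\min\{l,\ h-\tilde t,\ (l+h)/2-\tilde t\}\ge\Psi_f-\alpha\qquad\text{on }G_f. \tag{A.7}
$$

They hold initially, by (A.4) and $\boldsymbol z\ge\boldsymbol 0$. Suppose that they hold before an iteration. Then $\min(h,l)\ge\Psi_i-\alpha$ on $G_i$ for all $i\le f$. The row sums of $\mathbf N$ are at most $2$, and the hubs beyond $G_f$ are nonnegative. Hence

$$
\zeta\ge Z_i\ \text{ on }G_i\ (i<f),\qquad\zeta\ge\Psi_f+F-\alpha\ \text{ on }G_f. \tag{A.8}
$$

**Step 3: preservation of (A.6).** Consider a unit of $G_i$ with $i<f$, and denote its new values by $h^+$ and $l^+$.

Suppose first that $l^*\ge l$. Then $l^+\ge\Psi_i$. The weights of the hub and the leaf sum to at most one, so $(h^+,l^+)$ is a convex combination of $(h,l)$, $(h,l^*)$ and $(h^*,l)$. Each of these three points $(h^\circ,l^\circ)$ satisfies

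$$
h^\circ\ge(1-\alpha)l^\circ+\alpha Z_i .
$$

For the third point, this follows from (A.3) and (A.8). For the first two, we have $l^\circ-Z_i\ge\Delta/8$, so (A.3) and (A.5) give $h\ge l^\circ-2\eta/\varrho\ge l^\circ-\alpha(l^\circ-Z_i)$. The inequality is linear and therefore holds at $(h^+,l^+)$.

Suppose next that $l^*<l$. Then $l^+\le l$, and

$$
h^+\ge\min(h,h^*)\ge\min\{\Psi_i,\ (1-\alpha)l^++\alpha Z_i\}.
$$

If $h\ge\Psi_i$, then $l^+\ge l^*\ge h\ge\Psi_i$. Otherwise, (A.6) gives $(1-\alpha)(l-h)\le\alpha(h-Z_i)<\alpha(d+\Delta/8)$. By (A.5),

$$
0<\varrho(l-l^*)\le\varrho(l-h)<t .
$$

The leaf is then below the threshold, so $l^+\ge l-u/\varrho\ge\Psi_i-3u/2$.

In both cases (A.6) holds after $r$ is updated, because $\Psi_i$ falls by at least $3u/2$ and $Z_i$ does not increase.

**Step 4: preservation of (A.7).** Consider a unit of $G_f$, and write $\hat h=h-\tilde t$. Then $V=\min\{l,\hat h,(l+\hat h-\tilde t)/2\}$, which is nondecreasing in $l$ and $\hat h$. Let $\mu_0\le\mu_1$ be the two numbers $l$ and $\hat h$ in increasing order, and put $\mu=\min(\mu_0,\Psi_f)$. By (A.3), (A.5) and (A.8),

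$$
l^*\ge\mu+\tilde t,\qquad h^*-\tilde t\ge\mu+\alpha(F-\alpha)-\tilde t\ge\mu+\tilde t .
$$

Thus the targets of both $l$ and $\hat h$ are at least $\mu+\tilde t$.

If $\mu_0>\Psi_f$, both variables remain at least $\Psi_f$. Hence $V^+\ge\Psi_f-\tilde t/2\ge\Psi_f+u/2-\alpha$.

If $\mu_0\le\Psi_f$, put $\mu_2=\min(\mu_1,\mu_0+\tilde t)$, so that $V=(\mu_0+\mu_2-\tilde t)/2$. The smaller variable is at least $\tilde t$ below its target. Its entry of $\boldsymbol g$ is therefore at most $-t$, and it rises by at least $u$. The other variable remains at least $\mu_2$. Since $|\mu_0+u-\mu_2|\le\tilde t$, we get

$$
V^+\ge(\mu_0+u+\mu_2-\tilde t)/2=V+u/2 .
$$

Updating $r$ raises $\Psi_f$ by $u/2$ and lowers $\tilde t$, and the latter can only increase $V$. This proves (A.7).

**Step 5: passage to the next stage.** For $i\le f$,

$$
\Psi_i(r)-r(\lambda^{i-f-1}-1)=\{1-(4+1/\lambda)r\}(\lambda^{i-f}-1)\ge0 .
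$$

If the stage ends, then $r\ge\vartheta_1$, and the choice of $\alpha$ gives

$$
\min(h,l)\ge\Psi_i-\alpha\ge\vartheta(\lambda^{i-f-1}-1)\qquad\text{on }G_i,\ i\le f .
$$

This is (A.4) for stage $f+1$.

At any time during stage $f$ and for $i<f$, we have $\Psi_i\ge\lambda^{i-f+1}\Psi_{f-1}$ and $\Psi_{f-1}-\alpha\ge1/4$. On the original scale, this gives

$$
h\ge H_f\lambda^{i-f+1}/4\qquad\text{on }G_i,\ i<f. \tag{A.9}
$$

Let $T$ be the time at which stage $D$ ends, with $T=\infty$ if this never happens. To complete stage $D$, the values of $u$ must sum to at least $2\Lambda\vartheta_1H_D$. In that stage $t<H_D$, so $u\le u_m^*$. This proves (i).

**Step 6: convex combinations.** Let $\bar{\boldsymbol z}=\bar{\boldsymbol e}+\eta\boldsymbol w$. Every iterate has $\boldsymbol z\ge\boldsymbol 0$, and every early iterate satisfies (A.9) for some $f\le D$. Also, $\eta\boldsymbol w\le Cc_1H_D\lambda^{i-D}$ on $G_i$.

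Since $\vartheta<\lambda$, we have $H_f\lambda^{-f}\ge H_D\lambda^{-D}$. Thus $\bar{\boldsymbol z}\ge H_D\lambda^{1-D}/8$ on the hubs of $G_0$. For small $c_1$, the vector $\bar{\boldsymbol e}$ satisfies half this bound. This proves the second inequality in (ii). For Structure II, the first inequality then follows from Lemma A.1(iv).

For Structure I, there is an $f$ such that the early iterates in stage $f$ have total weight at least $2^{f-D-2}$. On the hubs of $G_{f-1}$, (A.9) gives $\bar{\boldsymbol z}\ge8^{D-f}H_D/16$. Since $1/\lambda<8$, the vector $\bar{\boldsymbol e}$ again satisfies half this bound for small $c_1$. As $k_{f-1}\ge2^{f-D-1}k_D$, we obtain $\|\bar{\boldsymbol e}\|^2\ge ck_DH_D^2$. Lemma A.1(ii) completes the proof. □

The remaining covariates are irrelevant to the response. Their role is to make completing the last stage costly.

**Lemma A.3.** *Assume Condition 2, and let $n/2\le n_2\le n$ and $p/2\le p_2\le p$. For large $n$, there is an $n_2\times p_2$ matrix with columns of squared norm $n$ that satisfies the inequalities of Condition 3 and has the following property. For every $\boldsymbol r\in\mathbb R^{n_2}$, at least $\sqrt p$ columns satisfy $|\boldsymbol x_j^\top\boldsymbol r|\ge\frac14\sqrt{\log p}\,\|\boldsymbol r\|$.*

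*Proof of Lemma A.3.* Let $\mathbf G$ have independent standard normal entries. By the restricted eigenvalue bounds in [23], with probability tending to one,

$$
\left|n_2^{-1}\|\mathbf G\boldsymbol v\|^2-\|\boldsymbol v\|^2\right|\le\tfrac12\|\boldsymbol v\|^2+C\frac{\log p}{n_2}\|\boldsymbol v\|_1^2\qquad\text{for all }\boldsymbol v .
$$

In particular, all column norms are comparable to $\sqrt n$. Rescaling them to $\sqrt n$ gives Condition 3.

Fix a unit vector $\boldsymbol r$. For large $n$, with probability at least $p^{-1/3}$, a column of $\mathbf G$ has component at least $\frac34\sqrt{\log p}$ along $\boldsymbol r$ and an orthogonal component of squared norm at most $3n/2$. After rescaling, such a column has $\boldsymbol x_j^\top\boldsymbol r\ge\frac12\sqrt{\log p}$. By Chernoff's inequality, the probability that fewer than $\sqrt p$ columns qualify is at most $\exp(-p^{2/3}/16)$.

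Take a union bound over a $1/(4\sqrt n)$-net of the sphere with at most $(12\sqrt n)^n$ points. Condition 2 makes the total probability tend to zero. Passing from a net point to a nearby unit vector changes each inner product by at most $1/4$. □

*Proof of Theorems 3.1 and 3.2.* Use Structure I with $q=\lfloor s/10\rfloor$ for Theorem 3.1, and Structure II for Theorem 3.2. Let $\boldsymbol\beta_0$ equal $\sigma$ on the covariates of $G_0$ and zero elsewhere. Put $H_1=\sigma/\Lambda$ and $\tau=\sigma\sqrt{\log p/n}$, and let $D$ be the first index with $H_D\le\tau/12$. With $\gamma_0=\log K/\log(1/\vartheta)$,

$$
H_D\asymp\tau,\qquad p_0\asymp k_D\asymp k_1\left(\frac{n}{\log p}\right)^{\gamma_0/2},\qquad k_DH_D^2\asymp k_1\sigma^2\left(\frac{\log p}{n}\right)^{1-\gamma_0/2}. \tag{A.10}
$$

For Structure I, $\gamma_0=1/4$. For Structure II, $\gamma_0=\log100/\log83\in(1.04,1.05)$. In both cases $p_0=o(n)$.

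Split $\mathbb R^n$ into orthogonal subspaces of dimensions $p_0$ and $n_2=n-p_0$. In the first, choose $\mathbf X_1$ with $\mathbf X_1^\top\mathbf X_1=n\boldsymbol\Sigma$. In the second, choose the remaining columns $\mathbf X_2$ by Lemma A.3. Let $\mathbf X=(\mathbf X_1,\mathbf X_2)$. Its Gram matrix is block diagonal, so Lemmas A.1 and A.3 give Condition 3 for Structure I. They also give Condition 4 for Structure II, because one of the two blocks of any vector carries at least half its squared norm.

Let $\boldsymbol\varepsilon_2$ be the projection of $\boldsymbol\varepsilon$ on the second subspace. With probability tending to one,

$$
n^{-1}\|\mathbf X_1^\top\boldsymbol\varepsilon\|_\infty\le\eta:=2\sigma\sqrt{\log n/n},\qquad\tfrac23\sigma\sqrt n\le\|\boldsymbol\varepsilon_2\|\le2\sigma\sqrt n .
$$

This event does not involve the weights, and we work on it from now on. By Condition 2, $\eta\le c_1H_D$ for large $n$. For every admissible weight sequence, the first block $\boldsymbol e^m$ of $\boldsymbol\beta_0-\boldsymbol b^m$ therefore forms a run to which Lemma A.2 applies.

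Let $\boldsymbol r^m=\boldsymbol\varepsilon_2-\mathbf X_2\boldsymbol b_2^m$. By (2.2), $\boldsymbol r^{m+1}$ is a convex combination of $\boldsymbol r^m$ and the vectors $\boldsymbol r^m-g_j^m\boldsymbol x_j$, $j>p_0$. Hence, as in Theorem 3.2 of [7],

$$
\|\boldsymbol r^m\|^2-\|\boldsymbol r^{m+1}\|^2\ge n\sum_{j>p_0}\omega_j^m(g_j^m)^2. \tag{A.11}
$$

We claim that $\|\boldsymbol r^T\|\le\|\boldsymbol\varepsilon_2\|/2$ whenever $T<\infty$. Suppose not. Then $\|\boldsymbol r^m\|\ge\sigma\sqrt n/3$ for all $m<T$. By Lemma A.3, at each such $m$ at least $\sqrt p$ columns of $\mathbf X_2$ have $|g_j^m|\ge\tau/12\ge H_D$. By (2.3), each of their coefficients moves by at least $u_m^*$. Summing (A.11) and using Lemma A.2(i), we get

$$
4n\sigma^2\ge n\sqrt p\,H_D\sum_{m<T}u_m^*\ge c\,\sigma^2\sqrt p\,\log p .
$$

This contradicts Condition 2 for large $n$.

It follows that $\boldsymbol\varepsilon_2^\top\mathbf X_2\boldsymbol b_2^m=\|\boldsymbol\varepsilon_2\|^2-\boldsymbol\varepsilon_2^\top\boldsymbol r^m$ is nonnegative for all $m$, and is at least $\|\boldsymbol\varepsilon_2\|^2/2$ for $m\ge T$.

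Now let $\boldsymbol b$ be a convex combination of iterates. If the iterates that are not early have total weight at least $1/2$, then $\boldsymbol\varepsilon_2^\top\mathbf X_2\boldsymbol b_2\ge\|\boldsymbol\varepsilon_2\|^2/4$. In this case

$$
L(\boldsymbol b)\ge\|\boldsymbol\varepsilon_2\|^2/(16n)\ge\sigma^2/36 .
$$

Otherwise, Lemma A.2(ii) gives

$$
L(\boldsymbol b)\ge c_2k_DH_D^2,\qquad\|\boldsymbol b-\boldsymbol\beta_0\|\ge c_2H_D\lambda^{-D}.
$$

Both alternatives are closed conditions, so one of them holds for every $\boldsymbol b\in\mathcal C$. The two prediction bounds now follow from (A.10), since $s(\log p/n)^{7/8}\le1$ and $(\log p/n)^{12/25}\to0$. Finally, for Structure II,

$$
H_D^2\lambda^{-2D}\asymp\sigma^2(\log p/n)^{\log(83/75)/\log83},
$$

and this exponent is less than $1/40$. □

*Proof of Theorem 3.3.* Let $\gamma\in(0,1/32)$ be a small constant to be chosen. Put

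$$
\tau_0=\frac{\sigma}{10}\sqrt{\frac{\log n}{n}},\qquad H_1=n^{4\gamma}\tau_0,\qquad p_1=\lceil n^{1/4}\rceil .
$$

Use Structure I with $q=1$, and let $D$ be the first index with $H_D\le\tau_0$. Then $H_D\ge\tau_0/16$ and $p_0\asymp k_D\asymp n^\gamma$. Let $\boldsymbol\beta_0$ equal $H_1$ on the ten covariates of $G_0$ and zero elsewhere.

Let $\boldsymbol U\sim N(\boldsymbol 0,\boldsymbol\Sigma\oplus\mathbf I_{p_1-p_0})$. If $p=p_1$, use the law of $\boldsymbol U$. Otherwise, use the law of $\sqrt2\,(B\boldsymbol U,(1-B)\boldsymbol U')$, where $B$ is Bernoulli$(1/2)$, $\boldsymbol U'\sim N(\boldsymbol 0,\mathbf I_{p-p_1})$, and $B,\boldsymbol U,\boldsymbol U'$ are independent. This law has the stated properties. The first $p_1$ columns of $\mathbf X$ are exactly orthogonal to the others. Conditionally on the Bernoulli variables, they form a Gaussian sample, whose size exceeds $n/3$ with probability tending to one.

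We work with these $p_1$ columns on the standardized scale, which changes their coefficients by factors tending uniformly to one. Let $\mathbf R$ be their Gram matrix divided by $n$, let $\mathbf P$ be the projection on their span, and put $\xi_j=\boldsymbol x_j^\top\boldsymbol\varepsilon/n$. Covariance concentration [24, Theorem 4.6.1] and Gaussian tail bounds give, with probability tending to one,

$$
\|\mathbf R-\boldsymbol\Sigma\oplus\mathbf I\|\le Cn^{-3/8},\qquad\|\mathbf P\boldsymbol\varepsilon\|\le2\sigma\sqrt{p_1},\qquad\max_{j\le p_0}|\xi_j|\le20\sqrt\gamma\,\tau_0 .
$$

Given $\boldsymbol\varepsilon$ and the Bernoulli variables, the $\xi_j$ with $p_0<j\le p_1$ are independent scaled coordinates of uniform unit vectors. On an event of probability tending to one, each exceeds $3\tau_0$ with conditional probability $n^{-9/200+o(1)}$. Hence, with probability tending to one, the set $J=\{p_0<j\le p_1:\xi_j\ge3\tau_0\}$ has at least $n^{1/5}$ elements.

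On these events, consider any admissible weights, and let $\boldsymbol e^m$ be the error vector on the first $p_1$ coordinates. As in (A.11), the projection of the residual on their span has nonincreasing norm. Therefore

$$
\|\boldsymbol e^m\|\le C\big(\|\boldsymbol\beta_0\|+\|\mathbf P\boldsymbol\varepsilon\|/\sqrt n\big)\le C\sigma n^{-3/8}.
$$

Since $\boldsymbol g^m=\mathbf R\boldsymbol e^m+\boldsymbol\xi$, it follows that

$$
\|\boldsymbol g^m-(\boldsymbol\Sigma\oplus\mathbf I)\boldsymbol e^m-\boldsymbol\xi\|_\infty\le C\sigma n^{-3/4}=o(\tau_0).
$$

Thus the first $p_0$ coordinates form a run with $\eta=21\sqrt\gamma\,\tau_0$. Choose $\gamma$ so small that $21\sqrt\gamma\le c_1/16$. Then Lemma A.2 applies.

For $j\in J$, the last display shows that $b_j^m+g_j^m\ge2\tau_0$. While $b_j^m\le\tau_0$, we have $g_j^m\ge H_D$, so $b_j^m$ rises by at least $u_m^*$. Once it exceeds $\tau_0$, it stays above $\tau_0$. Hence $b_j^m\ge0$ for all $m$, and Lemma A.2(i) gives $b_j^m\ge c\tau_0$ for $m\ge T$.

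A convex combination that puts at least half its weight on iterates that are not early therefore has squared error at least $cn^{1/5}\tau_0^2$. By Lemmas A.2(ii) and A.1(i), any other convex combination has squared error at least $ck_DH_D^2\ge c\sigma^2n^{\gamma-1}\log n$. Both bounds exceed $\sigma^2n^{\gamma-1}$ for large $n$, and they extend to the closure $\mathcal C$. □
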